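# Worst-Case and Smoothed Complexity of Solving Nonconvex-Linear Minimax Problems on Riemannian Manifolds to High Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Descent ascent methods for nonconvex-linear minimax problems on manifolds have complexity bounds that are polynomial in $1/\varepsilon$. We ask when the dependence on $\varepsilon$ can be made logarithmic without an exponential cost in the dimension. In the worst case, finding an $\varepsilon$-stationary point that is no worse than the initial point is PLS-complete, already for sparse principal component analysis (PCA) and fair PCA with one component. A small Gaussian perturbation of the data changes the answer. We propose a randomized descent ascent framework that, with high probability, computes a strict local minimizer of the perturbed problem. It uses a quasi-polynomial number of operations, independent of $\varepsilon$, followed by $\mathcal O(\log\log(1/\varepsilon))$ Newton steps. The analysis needs a constraint qualification, but it assumes no error bound, strict complementarity, or second-order condition. We verify the constraint qualification for sparse PCA with one component, and for fair PCA with $r$ components in dimension $d$ and at most $r(d-r)/3$ groups.

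## 1. Introduction

We study the Riemannian nonconvex-linear minimax problem

$$\min_{x\in\mathcal M}\ \Big\{\Phi(x):=\max_{y\in\mathcal Y}F(x,y)\Big\},\qquad F(x,y):=f(x)+\langle\mathcal A(x),y\rangle. \tag{1}$$

Here $\mathcal M$ is a compact $D$-dimensional submanifold of $\mathbb R^n$, the maps $f$ and $\mathcal A$ are smooth, and $\mathcal Y\subset\mathbb R^m$ is a product of simplices. Boxes are included, since an interval is a simplex.

Xu, Jiang, Liu, and So [1] introduced the Riemannian alternating descent ascent (RADA) framework for a class of problems containing (1). They proved that it reaches $\varepsilon$-stationarity in $\mathcal O(\varepsilon^{-3})$ iterations. On random fair PCA instances, however, they reach $\varepsilon=10^{-8}$ in about one hundred iterations. This raises two questions. *Is high accuracy ever expensive for such explicit problems? If so, does the difficulty survive a small amount of noise in the data?*

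### 1.1. Motivating Applications

We follow two applications from [1]. Let $\mathcal G(d,r)$ be the Grassmann manifold of rank-$r$ orthogonal projectors on $\mathbb R^d$.

1. **Sparse PCA (SPCA).** For a covariance matrix $\Sigma$ and a weight $\mu>0$, one sparse component is obtained from
$$\min_{\|x\|=1}\ -x^\top\Sigma x+\mu\|x\|_1. \tag{2}$$
Each term $\mu|x_i|$ is the maximum of $\mu x_i$ and $-\mu x_i$.

2. **Fair PCA (FPCA).** For group covariance matrices $B_1,\dots,B_m$, the problem is
$$\min_{Q\in\mathcal G(d,r)}\ \max_{1\le i\le m}\ -\langle B_i,Q\rangle. \tag{3}$$

### 1.2. Related Works

**Worst-case rates.** The manifold proximal gradient method needs $\mathcal O(\varepsilon^{-2})$ subproblems [2]. A single-loop ADMM attains $\mathcal O(\varepsilon^{-2})$ iterations under a condition that covers (2) [3]. For game stationarity in smooth Euclidean nonconvex-concave problems, the optimal first-order rate is $\varepsilon^{-5/2}$ [4, 5]. The corresponding lower bounds concern black-box oracles, so they do not apply to the explicit problems (2) and (3).

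**Generic instances.** Almost every linear perturbation makes the minimizers of a sufficiently structured problem nondegenerate [6, 7], and proximal methods avoid the saddles of generic problems [8]. These results are qualitative. There may be exponentially many stationary points, so a union bound over them gives only exponentially small condition margins.

**Smoothed analysis.** In the model of Spielman and Teng [9], an arbitrary instance is slightly perturbed, and the perturbed instance must be solved. Quasi-polynomial bounds are known in this model for local Max-Cut [10]. Smoothed guarantees for Burer–Monteiro factorizations [11, 12] rest on the near-global optimality of second-order stationary points. Problem (1) has no such property.

**Hardness.** Global optimization is NP-hard for FPCA [13] and for $\ell_1$-constrained PCA [14]. Approximating a local minimizer of a quadratic program is also NP-hard [15]. Computing a KKT point of a box-constrained quadratic program is complete for CLS, a subclass of PLS [16]. Unconstrained stationarity is PLS-complete for objectives given by general programs [17].

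| Result | Instances | Output | Complexity |
|---|---|---|---|
| RADA [1] | worst case | stationary point | $\mathcal O(\varepsilon^{-3})$ |
| ADMM [3] | worst case, including (2) | stationary point | $\mathcal O(\varepsilon^{-2})$ |
| Proximal methods [8] | generic | local minimizer in the limit | no bound |
| Theorem 3.1 | smoothed | strict local minimizer | quasi-polynomial $+\ \mathcal O(\log\log\frac1\varepsilon)$ |
| Theorem 5.1 | worst case of (2), (3) | stationary point with descent | PLS-complete |

### 1.3. Our Contributions

- We add a Gaussian linear term to $f$. Let $L$ bound the dimensions, the smoothness constants, and the reciprocals of the noise level, the constraint qualification margin, and the failure probability. Our framework computes a strict local minimizer to accuracy $\varepsilon$ in
$$L^{\mathcal O(1+\log m/\log\log L)}+\mathcal O(\log\log(1/\varepsilon))$$
operations (Theorem 3.1). The first term is polynomial when $m$ is polylogarithmic in $L$, and in particular for smooth minimization. The minimizer is at least as good as the output of any prescribed initialization rule.
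- We verify the assumptions for (2), and for (3) with $m\le r(d-r)/3$, under Gaussian perturbations of the covariance matrices (Theorem 4.1).
- We prove that, without perturbation, the task performed by RADA is PLS-complete for both applications (Theorem 5.1).

To our knowledge, Theorem 3.1 is the first smoothed complexity bound for problem (1).

The framework follows a random walk of linear perturbations that *ends* at the given instance. Random walks of linear terms also appear in online prediction [18] and stochastic localization [19]. The net argument for FPCA is in the spirit of [11, 12]. The hardness proof combines a Motzkin–Straus-type encoding [20] with alternating copies of a circuit, as in classical PLS reductions [21].

### 1.4. Organization

Section 2 collects preliminaries. Section 3 presents and analyzes the framework, and Section 4 applies it to SPCA and FPCA. Section 5 treats the worst case, and Section 6 concludes.

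## 2. Notation and Preliminaries

The indices $1,\dots,m$ are partitioned into $q$ blocks, and $\mathcal Y$ consists of the nonnegative vectors whose block sums equal one. The *slack* $s_i(x)\ge0$ is the largest entry of $\mathcal A(x)$ in the block of $i$, minus $\mathcal A_i(x)$.

Let $I$ be an index set that meets every block. Let $\mathcal Z_I$ and $\mathcal Y_I$ be the sets of real vectors supported on $I$ whose block sums are zero and one, respectively. Both have dimension $|I|-q$. Let $\Pi_I$ be the orthogonal projection onto $\mathcal Z_I$. Then

$$\Phi(x)-F(x,y)=\langle s(x),y\rangle\quad(y\in\mathcal Y),\qquad \Pi_I\mathcal A(x)=-\Pi_Is(x). \tag{4}$$

**Definition 2.1.**

(a) A pair $(x,y)\in\mathcal M\times\mathcal Y$ is *$\varepsilon$-stationary* if $\|\operatorname{grad}_xF(x,y)\|\le\varepsilon$ and $\langle s(x),y\rangle\le\varepsilon^2$.

(b) Given $x_0$ and $\varepsilon$, the *descent problem* asks for an $\varepsilon$-stationary pair with $\Phi(x)\le\Phi(x_0)+\varepsilon$.

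(c) A point $x$ is *$\gamma$-regular* if every $z$ with zero block sums satisfies
$$\Big\|\sum_i z_i\operatorname{grad}\mathcal A_i(x)\Big\|+\sum_is_i(x)|z_i|\ge\gamma\|z\|.$$
An instance is $\gamma$-regular if $x$ is $\gamma$-regular for each of its $\gamma$-stationary pairs $(x,y)$.

An $\varepsilon$-stationary pair satisfies $\min\{y_i,s_i(x)\}\le\varepsilon$ for all $i$. For $y^+=\operatorname{proj}_{\mathcal Y}(y+\mathcal A(x))$, the projection inequality gives
$$\|y^+-y\|^2\le\langle s(x),y\rangle\le(\operatorname{diam}\mathcal Y+\|\mathcal A(x)\|)\,\|y^+-y\|.$$
Thus (a) implies the game stationarity of [1] with unit dual stepsize, and the two notions are polynomially equivalent.

The descent requirement in (b) cannot be dropped. In (3), a pair $(Q,i)$ minimizing $\langle B_i,Q\rangle$ is found by $m$ eigendecompositions. It is exactly stationary, but it *maximizes* $\Phi$.

Condition (c) is a quantitative linear independence constraint qualification.

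For $c\in\mathbb R^n$, write $F_c=F+\langle c,\cdot\rangle$ and $\Phi_c=\Phi+\langle c,\cdot\rangle$. We call this "instance $c$".

**Assumption 2.1.** The integer $L\ge\max\{16,n,m\}$ has the following properties for every $x\in\mathcal M$.

(i) A retraction $\mathrm R_x$ is defined on $\{v\in\mathrm T_x\mathcal M:\|v\|\le1/L\}$. On this ball, $\mathrm R_x$, $f\circ\mathrm R_x$, and $\mathcal A\circ\mathrm R_x$ are $C^3$, with values and first three derivatives bounded by $L$.

(ii) Every $x'\in\mathcal M$ with $\|x'-x\|\le L^{-2}$ equals $\mathrm R_x(v)$ for some $v$ with $\|v\|\le L\|x'-x\|$.

The assumption remains true if $L$ is increased. Throughout, $C$ denotes an absolute constant that may change between occurrences, and **$a\lesssim b$ means $a\le L^Cb$**.

Sections 2–4 use exact real arithmetic. An *operation* is an evaluation of the data, the retraction, or their first two derivatives, a random draw, or a standard linear-algebra computation.

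The first lemma concerns the Riemannian gradient version of RADA [1] with zero proximal parameter.

**Lemma 2.1.** *Let $\omega\in(0,1)$. Started at $\hat x$, RADA finds an $\omega$-stationary pair $(x,y)$ of instance $c$ with $\Phi_c(x)\le\Phi_c(\hat x)+\omega^2$ in $\lesssim(1+\|c\|)^2\omega^{-4}$ iterations.*

*Proof.* Put $\lambda=\omega^2/m$ and $\Phi_{c,\lambda}(x)=\max_{y\in\mathcal Y}\{F_c(x,y)-\frac\lambda2\|y\|^2\}$. The maximizer is $y(x)=\operatorname{proj}_{\mathcal Y}(\mathcal A(x)/\lambda)$. We have
$$\Phi_c(x)-\omega^2/2\le\Phi_{c,\lambda}(x)\le F_c(x,y(x))\le\Phi_c(x),$$
and $\operatorname{grad}\Phi_{c,\lambda}(x)=\operatorname{grad}_xF_c(x,y(x))$.

The gradient of $\Phi_{c,\lambda}\circ\mathrm R_x$ has a Lipschitz constant $\lesssim(1+\|c\|)\omega^{-2}$. While the gradient norm exceeds $\omega$, a gradient step with backtracking therefore lowers $\Phi_{c,\lambda}$ by $\gtrsim\omega^4/(1+\|c\|)$. The range of $\Phi_{c,\lambda}$ is $\lesssim1+\|c\|$. ∎

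The next lemma is a weak-type square function inequality of the classical kind.

**Lemma 2.2.** *Let $M$ be the final value of a martingale that starts at zero and has conditionally centered Gaussian increments. Let $V$ be the sum of their conditional variances. Then $\mathbb P(V\ge a^2)\le3\,\mathbb E[M^+]/a$ for every $a>0$.*

*Proof.* For a standard normal $\xi$, put $\psi(z,v)=\mathbb E|z+\sqrt{(a^2-v)_+}\,\xi|$. Adding Gaussian variance increases the expected absolute value, and $v'+(a^2-v-v')_+\ge(a^2-v)_+$ for $v'\ge 0$. Hence $\psi$, evaluated at the martingale and its accumulated variance, is a submartingale. This gives
$$a\sqrt{2/\pi}=\psi(0,0)\le\mathbb E\,\psi(M,V)\le\mathbb E|M|+a\sqrt{2/\pi}\ \mathbb P(V<a^2).$$
Finally, $\mathbb E|M|=2\,\mathbb E[M^+]$ and $\sqrt{2\pi}<3$. ∎

We also use the Newton–Kantorovich theorem [22] in the following form. Suppose that $\|\mathrm D\Psi(p)^{-1}\|\le b$, that $\mathrm D\Psi$ is $\ell$-Lipschitz on the ball of radius $R=2b\|\Psi(p)\|$ around $p$, and that $b^2\ell\|\Psi(p)\|\le1/4$. Then Newton's method from $p$ converges to a zero of $\Psi$ in this ball, with error at most $2^{1-2^j}R$ after $j$ steps.

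## 3. Proposed Algorithmic Framework

Let $f$ and $\mathcal A$ be arbitrary data satisfying Assumption 2.1. Let $c\sim\mathcal N(0,\sigma^2I_n)$ with $1/L\le\sigma\le1$. The algorithm has access only to $F_c$ and does not know $f$ and $c$ separately.

Let $\operatorname{init}(c)\in\mathcal M$ be any measurable initialization rule, such as a fixed point, a spectral solution, or the output of a heuristic. A call to this rule counts as one operation.

### 3.1. RADA along a Random Walk

Let $C_0$ be a sufficiently large absolute integer. Set
$$K=1+\Big\lfloor\frac{\log m}{\log\log_2L}\Big\rfloor,\qquad\theta=L^{-C_0},\qquad\rho_k=\theta^{k+3}\quad(0\le k\le K),$$
$$\alpha=\theta\rho_K,\qquad\eta=\theta\alpha,\qquad\omega=\eta^2,\qquad T=L^{-8}\eta^{-2},\qquad S_k=\rho_k^2/\eta^2\le T.$$
None of the constants hidden in $\lesssim$ will depend on $C_0$. Hence any quantity $\lesssim\theta$ is as small as we need.

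For an iterate $(x_t,y_t)$ of instance $c_t$, define
$$I_t=\{i:y_{t,i}\ge s_i(x_t)\},\qquad J_t=\mathrm D(\mathcal A\circ\mathrm R_{x_t})(0),\qquad H_t=\nabla_v^2F_{c_t}(\mathrm R_{x_t}(v),y_t)\big|_{v=0}.$$

Let $v$ minimize $\langle v,H_tv\rangle$ over the unit vectors of $\ker(\Pi_{I_t}J_t)$. Let $w$ be the minimum-norm least-squares solution of
$$\Pi_{I_t}J_tw=-\tfrac12\Pi_{I_t}\mathrm D^2(\mathcal A\circ\mathrm R_{x_t})(0)[v,v].$$
The *trial point* is
$$x_t'=\mathrm R_{x_t}(\alpha v+\alpha^2w). \tag{5}$$
It is omitted if the kernel is trivial or the argument has norm larger than $1/L$.

**Algorithm 1** (RADA along a random walk).

1. Draw $\tau$ uniformly from $\{T+1,\dots,2T\}$, and draw independent $g_1,\dots,g_\tau\sim\mathcal N(0,\eta^2I_n)$. Set $c_t=c-\sum_{j=t+1}^\tau g_j$ and $u=\tau-S_K$. Set $x_0=\operatorname{init}(c_0)$ and $\mathcal P=\{x_0\}$.
2. For $t=1,\dots,u$:
   - Add $\operatorname{init}(c_t)$ to $\mathcal P$, and let $\hat x_t$ minimize $\Phi_{c_t}$ over $\mathcal P$.
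   - Apply Lemma 2.1 to instance $c_t$ from $\hat x_t$ to obtain $(x_t,y_t)$.
   - Add $x_t$ and $x_t'$ to $\mathcal P$.
3. With $I=I_u$, apply Newton's method from $(0,\operatorname{proj}_{\mathcal Y_I}y_u)$ to the system
$$\Psi(v,y):=\big(\nabla_vF_c(\mathrm R_{x_u}(v),y),\ \Pi_I\mathcal A(\mathrm R_{x_u}(v))\big)=0,\qquad(v,y)\in\mathrm T_{x_u}\mathcal M\times\mathcal Y_I.$$
Return $(\mathrm R_{x_u}(v),\operatorname{proj}_{\mathcal Y}y)$.

Three ideas drive the analysis. First, since $\tau$ is random, the given instance looks like a typical point of a forward random walk. Second, the total expected descent along such a walk is bounded. Because the algorithm may return to any stored point, this forces the iterates to move only polynomially faster than the data. Third, an iterate confined in this way can choose among only a few active sets, so a union bound over *those* sets is affordable.

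### 3.2. Iteration Complexity

In the *forward experiment*, we draw $c_0\sim\mathcal N(0,\sigma^2I_n)$, the increments $g_1,\dots,g_{4T}$, and $\tau$ independently. We set $c_t=c_{t-1}+g_t$, run Step 2 for all $t\le4T$, and regard $c_\tau$ as the input. Let $\mathcal F_t$ be generated by $c_0,g_1,\dots,g_t$.

Every point $b$ in $\mathcal P$ when $\hat x_t$ is chosen satisfies
$$\Phi_{c_t}(x_t)\le\Phi_{c_t}(b)+\omega^2. \tag{6}$$
In particular, the *gain*
$$\Gamma_t:=\Phi_{c_t}(x_{t-1})-\Phi_{c_t}(x_t)+\omega^2$$
is nonnegative.

**Lemma 3.1.** *The laws of $(\tau,c_0,g_1,\dots,g_\tau)$ in Algorithm 1 and in the forward experiment have total variation distance at most $L^{-2}$. In the forward experiment,*
$$\mathbb E\,\Gamma_{\tau+j}\lesssim\eta^2\qquad(-T\le j\le2T). \tag{7}$$

*Proof.* Given $\tau$ and the increments, the two laws of $c_0$ are Gaussian with covariance $\sigma^2I_n$. Their means differ by $\sum_{j\le\tau}g_j$. The total variation distance is thus at most
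$$\mathbb E\Big\|\sum_{j\le\tau}g_j\Big\|\Big/\sigma\le\eta\sqrt{2Tn}/\sigma\le L^{-2}.$$

Next,
$$\Phi_{c_t}(x_t)-\Phi_{c_{t-1}}(x_{t-1})=\langle g_t,x_{t-1}\rangle-\Gamma_t+\omega^2. \tag{8}$$
The inner product has mean zero. Summing (8) gives $\sum_{t\le4T}\mathbb E\,\Gamma_t\lesssim1$. Now average over $\tau$ and use $1/T=L^8\eta^2$. ∎

Lemmas 3.2–3.4 refer to the forward experiment. Put $u_k=\tau-S_k$. Given $\tau$, the vector $c_\tau-c_{u_k}$ has law $\mathcal N(0,\rho_k^2I_n)$ and is independent of $\mathcal F_{u_k}$.

Let $P_t$ be the projection onto $\mathrm T_{x_t}\mathcal M$. We call an index set $I$ that meets every block *independent at time $t$* if $\|J_t^\top z\|\ge\|z\|/(2L^2)$ for all $z\in\mathcal Z_I$.

**Lemma 3.2 (confinement).** *There are a number $\Lambda=L^C\ge 1$ and an event $E$ such that*
$$\mathbb P(\text{instance }c_\tau\text{ is }1/L\text{-regular and }E\text{ fails})\le L^{-2}.$$
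*On $E$, we have $\max_t\|c_t\|\le\Lambda$ and $\|\hat x_\tau-x_\tau\|\le\Lambda\eta$. Moreover, for each $k\le K$ and $u=u_k$, we have $x_\tau=\mathrm R_{x_u}(v)$ with*
$$\|v\|+\|c_\tau-c_u\|+\|y_\tau-y_u\|_1+\|s(x_\tau)-s(x_u)\|_1\le\Lambda\rho_k, \tag{9}$$
$$\|H_uv+J_u^\top(y_\tau-y_u)+P_u(c_\tau-c_u)\|+\|\mathcal A(x_\tau)-\mathcal A(x_u)-J_uv\|\lesssim\rho_k^2. \tag{10}$$
*Finally, every index set that meets all blocks and on which $s_i(x_\tau)\le5\Lambda\rho_k$ is independent at time $u_k$.*

*Proof.* Fix times $1\le u<r$ and a point $b\in\{x_u,\hat x_u\}$. Put
$$M=\sum_{t=u+1}^r\langle g_t,x_{t-1}-b\rangle.$$
By (8),
$$\Phi_{c_r}(x_r)-\Phi_{c_r}(b)=\Phi_{c_u}(x_u)-\Phi_{c_u}(b)+M-\sum_{t=u+1}^r(\Gamma_t-\omega^2).$$
The left side is at most $\omega^2$ by (6). Also $\Phi_{c_u}(b)-\Phi_{c_u}(x_u)\le\Gamma_u$. Hence $M\le\sum_{t=u}^r\Gamma_t$.

Take $r=u+2S$, where $1\le S\le T$ and $u\in\{\tau-S,\tau\}$. Apply Lemma 2.2 conditionally on $\tau$, and then use (7). We obtain
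$$\mathbb P\Big(\eta^2\sum_{t=u}^{u+2S-1}\|x_t-b\|^2\ge a^2\Big)\lesssim\frac{S\eta^2}a.$$
So, with probability at least $1-L^{-4}$,
$$\sum_{t=u}^{u+2S-1}\|x_t-b\|^2\lesssim S^2\eta^2. \tag{11}$$

The choice $u=\tau$, $S=1$, $b=\hat x_\tau$ gives $\|\hat x_\tau-x_\tau\|\lesssim\eta$.

Next use (11) with $S=S_k$ and $b=x_u$, for both $u=u_k$ and $u=\tau$. The two sums share $S_k$ indices $t$. For one of them, $x_t$ is within $\lesssim\eta\sqrt{S_k}=\rho_k$ of both $x_{u_k}$ and $x_\tau$. Thus $\|x_\tau-x_{u_k}\|\lesssim\rho_k$.

Markov's and Doob's inequalities give $\|c_\tau-c_{u_k}\|\lesssim\rho_k$ and $\max_t\|c_t\|\lesssim1$, each with failure probability at most $L^{-4}$. Let $E$ be the intersection of these $3K+5\le L^2$ events with the event that instance $c_\tau$ is $1/L$-regular. On $E$, the point $x_\tau$ is $1/L$-regular.

Work on $E$, let $u=u_k$, and put $z=y_\tau-y_u$. Subtracting the two stationarity conditions in the chart $\mathrm R_{x_\tau}$ gives $\|J_\tau^\top z\|\lesssim\rho_k$. Also $\|s(x_\tau)-s(x_u)\|\lesssim\rho_k$, so
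$$\sum_is_i(x_\tau)|z_i|\le\langle s(x_\tau),y_\tau+y_u\rangle\lesssim\rho_k.$$
Regularity yields $\|z\|\lesssim\rho_k$. This proves (9).

Taylor expansion in the chart $\mathrm R_{x_u}$ gives (10), because both gradient residuals are $\lesssim\omega\le\rho_k^2$.

Finally, let $z\in\mathcal Z_I$ for a set $I$ as in the statement. Regularity gives $\|J_\tau^\top z\|\ge(1/L-L^C\rho_k)\|z\|$. Write $x_u=\mathrm R_{x_\tau}(v')$ with $\|v'\|\lesssim\rho_k$. By the chain rule, $J_\tau^\top z$ is within $\lesssim\rho_k\|z\|$ of $\mathrm D\mathrm R_{x_\tau}(v')^\top J_u^\top z$. The latter has norm at most $L\|J_u^\top z\|$, so $I$ is independent at time $u$. ∎

We now derive strict complementarity. The set of *undecided* indices at level $k$ is
$$U_k=\{i:\ y_{u_k,i}+s_i(x_{u_k})\le4\Lambda\rho_k\}.$$

**Lemma 3.3 (identification).** $\mathbb P(E\cap\{U_K\ne\emptyset\})\lesssim\theta$.

*Proof.* Since $(\log_2L)^K>m$ and $K\le L$, it suffices to prove, for each $k<K$, that
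$$\mathbb P\big(E\cap\{|U_{k+1}|>|U_k|/\log_2L\}\big)\lesssim\theta. \tag{12}$$
Let $u=u_k$, and condition on $\tau$ and $\mathcal F_u$. Put $I^-=I_\tau\setminus U_{k+1}$ and $I^+=I_\tau\cup U_{k+1}$.

*There are few possible pairs $(I^-,I^+)$.* On $E$, (9) at level $k+1$ gives
$$y_{\tau,i}+s_i(x_\tau)\le5\Lambda\theta\rho_k\qquad(i\in U_{k+1}).$$
Then (9) at level $k$ gives $U_{k+1}\subset U_k$. For $i\notin U_k$, we have
$$|y_{u,i}-s_i(x_u)|\ge4\Lambda\rho_k-2\omega>\Lambda\rho_k.$$
By (9), the sets $I_\tau$ and $I_u$ therefore agree outside $U_k$. Hence $(I^-,I^+)$ belongs to an $\mathcal F_u$-measurable list of at most $3^{|U_k|}$ pairs.

Each block contains an index with $y_{\tau,i}\ge1/m$, and this index lies in $I^-$. By Lemma 3.2, $I^+$ is independent at time $u$. We keep only the pairs in the list for which $I^-$ meets every block and $I^+$ is independent.

*Each pair confines the new noise.* For such a pair, define the $\mathcal F_u$-measurable affine space
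$$\mathcal W=\big\{-H_uv'-J_u^\top(y'-y_u):\ \Pi_{I^+}(\mathcal A(x_u)+J_uv')=0,\ \ y'\in\mathcal Y_{I^-}\big\}\subset\mathrm T_{x_u}\mathcal M.$$
With $j=|I^+\setminus I^-|$, independence gives
$$\dim\mathcal W\le D-(|I^+|-q)+(|I^-|-q)=D-j.$$

Suppose that $E$ holds and this pair occurs. Then $s_i(x_\tau)\lesssim\theta\rho_k$ on $I^+$. By (4), (10), and independence, $v$ is within $\lesssim\theta\rho_k$ of an admissible $v'$. Also $y_{\tau,i}\lesssim\theta\rho_k$ outside $I^-$, so $y_\tau$ is within $\lesssim\theta\rho_k$ of $\mathcal Y_{I^-}$. Thus (10) gives
$$\operatorname{dist}\big(P_u(c_\tau-c_u),\mathcal W\big)\lesssim\theta\rho_k.$$
The components of this Gaussian vector in $j$ orthonormal directions normal to $\mathcal W$ are independent, with standard deviation $\rho_k$. The last event therefore has probability at most $(L^C\theta)^j$.

Let $j_0$ be the least integer exceeding $|U_k|/\log_2L$. Then $j_0\ge1$ and $3^{|U_k|}\le L^{2j_0}$. Summing over the pairs with $j\ge j_0$ gives at most $(L^{C+2}\theta)^{j_0}\lesssim\theta$. This proves (12). ∎

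From now on, let $u=u_K$ and $I=I_u$. On $E\cap\{U_K=\emptyset\}$, we have $I_\tau=I$, and $I$ is independent at time $u$. Moreover, for $t\in\{u,\tau\}$,
$$y_{t,i}\ge2\rho_K,\ \ s_i(x_t)\le\omega\quad(i\in I),\qquad s_i(x_t)\ge2\rho_K,\ \ y_{t,i}\le\omega\quad(i\notin I). \tag{13}$$

Define a self-adjoint operator on $\mathrm T_{x_u}\mathcal M\times\mathcal Z_I$ by
$$\mathcal K(v,z)=(H_uv+J_u^\top z,\ \Pi_IJ_uv).$$

**Lemma 3.4 (curvature).** *On $E\cap\{U_K=\emptyset\}$, except for an event of probability $\lesssim\theta$,*
$$\|\mathcal K^{-1}\|\le1/\theta\qquad\text{and}\qquad\langle v',H_uv'\rangle\ge\theta\|v'\|^2\quad\text{for all }v'\in\ker(\Pi_IJ_u). \tag{14}$$

*Proof.* Suppose that the first bound fails. Choose an $\mathcal F_u$-measurable unit vector $(v',z')$ with $\|\mathcal K(v',z')\|\le\theta$. Independence gives $\|z'\|\lesssim\theta+\|v'\|$, so $\|v'\|\gtrsim1$.

By (4), (10), and (13),
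$$\big\|\mathcal K\big(v,\Pi_I(y_\tau-y_u)\big)+\big(P_u(c_\tau-c_u),0\big)\big\|\lesssim\rho_K^2.$$
Take the inner product with $(v',z')$, and use self-adjointness and (9). This gives
$$|\langle v',c_\tau-c_u\rangle|\lesssim\theta\rho_K\|v'\|,$$
which has conditional probability $\lesssim\theta$.

We next exclude negative curvature. Let $N_t\in\mathcal F_t$ be the event that all of the following hold:

- $\|c_t\|\le\Lambda$, and (13) holds at time $t$ with $I_t$ in place of $I$;
- $I_t$ is independent at time $t$;
- the quadratic form $H_t$ on $\ker(\Pi_{I_t}J_t)$ has an eigenvalue at most $-\theta$.

On $N_t$, the vector $w$ in (5) solves its equation exactly and $\|w\|\lesssim1$. Hence $\|\Pi_{I_t}\mathcal A(x_t')\|\lesssim\omega+\alpha^3$. Since $\alpha=\theta\rho_K$, no index outside $I_t$ attains a block maximum at $x_t'$. Together with (13), this gives $\langle s(x_t'),y_t\rangle\lesssim\omega+\alpha^3$.

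Taylor expansion of $F_{c_t}(\cdot,y_t)$ and (4) now yield
$$\Phi_{c_t}(x_t')\le\Phi_{c_t}(x_t)-\tfrac12\theta\alpha^2+L^C(\omega+\alpha^3)\le\Phi_{c_t}(x_t)-\tfrac14\theta\alpha^2.$$
Here we used $\omega=\theta^2\alpha^2$ and $\alpha\le\theta^2$. Since $x_t'$ is stored, (6) gives
$$\Gamma_{t+1}\ge\tfrac14\theta\alpha^2+\langle g_{t+1},x_t-x_t'\rangle\qquad\text{on }N_t.$$
Taking expectations and using (7), we obtain $\mathbb P(N_u)\lesssim\eta^2/(\theta\alpha^2)=\theta$.

Finally, let $v'$ be a unit eigenvector of the form $H_u$ on $\ker(\Pi_IJ_u)$, with eigenvalue $\nu$. Some $z'\in\mathcal Z_I$ satisfies $\mathcal K(v',z')=(\nu v',0)$. The first bound in (14) forces $|\nu|\ge\theta$. Outside $N_u$, this means $\nu\ge\theta$. ∎

**Theorem 3.1.** *Let Assumption 2.1 hold, and let $c\sim\mathcal N(0,\sigma^2I_n)$ with $1/L\le\sigma\le1$. With probability at least $1-1/L$, over $c$ and the draws of Algorithm 1, either instance $c$ is not $1/L$-regular or all of the following hold.*

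(i) *Steps 1 and 2 use $L^{\mathcal O(K)}$ operations.*

(ii) *Step 3 converges to an exactly stationary pair $(x^*,y^*)$. For every $\varepsilon\in(0,1/4)$, its output after $\mathcal O(\log\log(1/\varepsilon))$ Newton steps is $\varepsilon$-stationary and within $\varepsilon$ of $(x^*,y^*)$, with objective value within $\varepsilon$ of $\Phi_c(x^*)$.*

(iii) *The point $x^*$ is a strict local minimizer of $\Phi_c$ on $\mathcal M$, and $\Phi_c(x^*)\le\Phi_c(\operatorname{init}(c))$.*

*Proof.* The conclusion depends only on $(\tau,c_0,g_1,\dots,g_\tau)$. By Lemmas 3.1–3.4, it suffices to prove (i)–(iii) in the forward experiment, with $c=c_\tau$, assuming $E$, (13), and (14). The total probability discarded is at most $2L^{-2}+L^C\theta\le1/L$.

(i) There are at most $2T$ rounds. Each scans $\mathcal O(T)$ stored points and runs $\lesssim\omega^{-4}$ iterations of RADA. Both $T$ and $1/\omega$ are $L^{\mathcal O(K)}$.

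(ii) Let $p$ be the starting point of Step 3. By (9) and (13),
$$\|\Psi(p)\|+\|\mathrm D\Psi(p)-\mathcal K\|\lesssim\rho_K\le\theta^4.$$
Moreover, $\mathrm D\Psi$ has a Lipschitz constant $\lesssim1$ near $p$. By (14), the Newton–Kantorovich theorem applies with $b=2/\theta$. It gives the stated rate of convergence to a zero $(v^*,y^*)$ at distance $\lesssim\theta^3$ from $p$. Put $x^*=\mathrm R_{x_u}(v^*)$.

On the ball of radius $\theta^2$ around $p$, we have $\|\mathrm D\Psi-\mathcal K\|\le\theta/2$. Therefore
$$\|\Psi(p')-\Psi(p'')\|\ge\tfrac\theta2\|p'-p''\|$$
on this ball. The point $(v,\operatorname{proj}_{\mathcal Y_I}y_\tau)$, with $v$ from Lemma 3.2 at level $K$, lies in the ball and has residual $\lesssim\omega$. Hence
$$\|v^*-v\|+\|y^*-y_\tau\|\lesssim\omega/\theta\le\eta. \tag{15}$$

By (13) and (15), we have $y_i^*\ge\rho_K$ on $I$ and $s_i(x^*)\ge\rho_K$ outside $I$. Since $\Pi_I\mathcal A(x^*)=0$, the slacks vanish on $I$. Thus $y^*\in\mathcal Y$ and $\langle s(x^*),y^*\rangle=0$.

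On the ball of radius $\theta^2$ in the tangent space, the derivative of $\mathrm R_{x_u}$ is within $\lesssim\theta^2$ of the inclusion map. So $\mathrm R_{x_u}$ is a diffeomorphism from this ball onto its image, with bi-Lipschitz constant at most $2$. It follows that $\operatorname{grad}_xF_c(x^*,y^*)=0$.

(iii) Let $\|\Delta\|\le\alpha$, and put $x=\mathrm R_{x_u}(v^*+\Delta)$ and $e=\|\Pi_I\mathcal A(x)\|$. Then $\|\Pi_IJ_u\Delta\|\lesssim e+\rho_K\|\Delta\|$. By independence, the same bound holds for the distance from $\Delta$ to $\ker(\Pi_IJ_u)$. So (14) gives
$$\langle\Delta,H_u\Delta\rangle\ge\theta\|\Delta\|^2-L^C(e+\rho_K\|\Delta\|)\|\Delta\|.$$

Between $v^*$ and $v^*+\Delta$, the Hessian of $F_c(\mathrm R_{x_u}(\cdot),y^*)$ is within $\lesssim\rho_K$ of $H_u$. Hence
$$F_c(x,y^*)\ge\Phi_c(x^*)+\tfrac\theta4\|\Delta\|^2-L^Ce\|\Delta\|.$$
By (4), $\Phi_c(x)-F_c(x,y^*)\ge\rho_K\sum_{i\in I}s_i(x)\ge\rho_Ke$. Since $\|\Delta\|\le\theta\rho_K$, we conclude that
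$$\Phi_c(x)\ge\Phi_c(x^*)+\tfrac\theta4\|\Delta\|^2.$$
Thus $x^*$ is a strict local minimizer.

By Lemma 3.2 and (15), $\hat x_\tau$ is within $\lesssim\eta=\theta\alpha$ of $x^*$, so it lies in this neighborhood. Therefore $\Phi_c(x^*)\le\Phi_c(\hat x_\tau)\le\Phi_c(\operatorname{init}(c))$. ∎

For smooth minimization we may take $m=1$. Regularity is then automatic and $K=1$, so the bound is polynomial.

## 4. Verification of the Assumptions for SPCA and FPCA

We embed $\mathcal G(d,r)$ in the symmetric matrices with the Frobenius inner product. A *standard Gaussian matrix* is a standard Gaussian vector of this space. Let $\sigma,\delta\in(0,1/2)$. We consider
$$\Sigma=\bar\Sigma+\sigma W,\qquad B_i=\bar B_i+\sigma W_i, \tag{16}$$
where $\bar\Sigma$ and the $\bar B_i$ are arbitrary symmetric matrices of spectral norm at most one, and $W,W_1,\dots,W_m$ are independent standard Gaussian matrices. Adding a common multiple of the identity restores positive semidefiniteness and changes the objective only by a constant.

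Let $Q=XX^\top$, with $[X,X_\perp]$ orthogonal. We retract the tangent vector $X_\perp ZX^\top+XZ^\top X_\perp^\top$ to the projector onto the range of $X+X_\perp Z$. This retraction satisfies Assumption 2.1 with constants polynomial in $d$.

For SPCA, take $\mathcal M=\mathcal G(d,1)$, $Q=xx^\top$, and $c=-\sigma W$. The functions $\pm\mu x_i$ are smooth on each chart, and changing the sign of $x$ only swaps the two indices in every block. Algorithm 1 is invariant under this relabeling. Its analysis compares indices only at points of a common chart, where we use a common sign. Theorem 3.1 therefore applies.

**Proposition 4.1.** *Every point of the SPCA problem (2) is $\mu$-regular.*

*Proof.* A vector with zero block sums has the form $z=(t_i,-t_i)_{i\le d}$. Lengths on $\mathcal G(d,1)$ are $\sqrt2$ times those on the sphere. The left side in Definition 2.1(c) is thus
$$\sqrt2\mu\|(I_d-xx^\top)t\|+2\mu\sum_i|x_it_i|\ \ge\ \sqrt2\mu\|t\|=\mu\|z\|.\qquad∎$$

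**Proposition 4.2.** *If $m\le r(d-r)/3$, then the FPCA instance (3), (16) is $(\sigma\delta/d)^C$-regular with probability at least $1-\delta$.*

*Proof.* Let $D=r(d-r)$, and let $P_Q(B)=QB(I_d-Q)+(I_d-Q)BQ$ be the tangent projection. With probability at least $1-\delta/2$, all $\|B_i\|_F$ are at most $b:=(d/\delta)^C$.

If the instance is not $\gamma$-regular, there are $Q$, $y\in\mathcal Y$, and a unit vector $z\perp\mathbf 1$ such that
$$\Big\|P_Q\Big(\sum_iy_iB_i\Big)\Big\|_F\le\gamma,\qquad\Big\|P_Q\Big(\sum_iz_iB_i\Big)\Big\|_F\le\gamma.$$
Take nets of mesh $\epsilon=\gamma/(5mb)$ for $Q$, $y$, and $z$, using the spectral norm for $Q$. Some triple from the nets then satisfies both inequalities with $2\gamma$ in place of $\gamma$.

The manifold $\mathcal G(d,r)$ has such a net of size $(C/\epsilon)^D$ [23]. The total number of triples is therefore at most $(C/\epsilon)^{D+2m}\le(C/\epsilon)^{5D/3}$.

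Fix a triple. The component of $y$ along $\mathbf 1$ has norm $1/\sqrt m$, so the Gram matrix of $(y,z)$ has determinant at least $1/m$. The two projected matrices thus form a $2D$-dimensional Gaussian vector with density at most $(\sqrt m/(2\pi\sigma^2))^D$. Both have norm at most $2\gamma$ with probability at most $(3\sqrt m\gamma^2/\sigma^2)^D$.

The union bound is
$$\big(C(mb)^{5/3}\sqrt m\,\sigma^{-2}\gamma^{1/3}\big)^D,$$
which is at most $\delta/2$ for $\gamma=(\sigma\delta/d)^C$. ∎

**Theorem 4.1.** *Under (16), consider SPCA, or FPCA with $m\le r(d-r)/3$. Put $L_0=d(\mu+\mu^{-1})/(\sigma\delta)$ in the first case and $L_0=d/(\sigma\delta)$ in the second. With probability at least $1-\delta$, Algorithm 1 satisfies conclusions (ii) and (iii) of Theorem 3.1 and uses*
$$L_0^{\mathcal O(1+\log m/\log\log L_0)}+\mathcal O(\log\log(1/\varepsilon))$$
*operations, where $m=2d$ for SPCA. In particular, it solves the descent problem.*

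*Proof.* Take $L=\lceil L_0\rceil^C$. For SPCA, combine Theorem 3.1 with Proposition 4.1.

For FPCA, let $\bar W=m^{-1}\sum_iW_i$. The common term $c=-\sigma\bar W$ is Gaussian with variance $\sigma^2/m$ per coordinate, and it is independent of the differences $W_i-\bar W$. Condition on these differences. With probability at least $1-\delta/3$, the maps
$$\mathcal A_i(Q)=-\langle\bar B_i+\sigma(W_i-\bar W),Q\rangle$$
satisfy Assumption 2.1. Moving the common term from the $\mathcal A_i$ into $f$ affects neither stationarity nor regularity. Now apply Theorem 3.1, and Proposition 4.2 with $\delta/3$. ∎

## 5. Worst-Case Complexity

We now show that the perturbation is essential. In this section the data are rational, $\varepsilon$ is given in binary, and a point of the sphere is represented by a nonzero rational multiple.

PLS is the class of polynomial local search problems [24]. We reduce from the PLS-complete problem ITER (see [25]): given a Boolean circuit $\mathsf C$ mapping $\{0,\dots,2^b-1\}$ to itself with $\mathsf C(0)>0$, find $k$ such that either $\mathsf C(k)<k$, or $\mathsf C(k)>k$ and $\mathsf C(\mathsf C(k))=\mathsf C(k)$.

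Let $\mathsf P(k)$ be the predicate $\mathsf C(k)>k$. Put $\mathsf S(k)=\mathsf C(k)$ if both $\mathsf P(k)$ and $\mathsf P(\mathsf C(k))$ hold, and put $\mathsf S(k)=k$ otherwise. Then $\mathsf P(0)$ holds, $\mathsf S$ preserves $\mathsf P$, and $\mathsf S(k)\ge k$.

Call $k$ a *sink* if $\mathsf P(k)$ holds and $\mathsf S(k)=k$. If $k$ is a sink, then $k$ or $\mathsf C(k)$ solves ITER.

### 5.1. A Quadratic Program on the Orthant

Take a circuit with two-input gates that computes $\mathsf P$ and $\mathsf S$. We may assume that every input feeds a gate and every output is a gate. Its $g$ inputs and gates are called *cells*, and we order them topologically. Make three copies of the circuit, indexed by $\ell\in\mathbb Z_3$, and add one more cell, the *clock*.

Each cell has a set of *labels*:

- The clock has the labels $\ell\in\mathbb Z_3$.
- An input has the labels blank, $0$, and $1$.
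- A gate has the labels blank, $00$, $01$, $10$, and $11$. A nonblank label records the two input values and hence determines the value of the gate. For the gate computing $\mathsf P$, the labels of value $0$ are deleted.

The following pairs of labels *conflict*:

1. a nonblank label of a gate, and a label of a predecessor that is blank or disagrees with the recorded value;
2. a nonblank label of output $i$ of $\mathsf S$ in copy $\ell$, and a nonblank label of input $i$ in copy $\ell+1$ with a different value;
3. the clock label $\ell$, and any blank label in copy $\ell$.

For a clock label $\ell$ and a label $a$ of another cell, define
$$\pi(\ell,a)=\begin{cases}3g\,2^i&\text{if $a$ is the label $0$ of input $i\in\{0,\dots,b-1\}$ in copy }\ell,\\1&\text{if $a$ is nonblank in copy $\ell-1$, or blank in copy }\ell+1,\\0&\text{otherwise.}\end{cases}$$
In phase $\ell$, these costs favor erasing copy $\ell-1$ and evaluating copy $\ell+1$.

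Let $N$ be the total number of labels. Put $\Theta=5g2^b$ and $\epsilon=(10\Theta)^{-4}$. For $p\in\mathbb R^N$, define
$$\varphi(p)=\frac12\sum_{\text{cells}}\Big(\sum_{a\in\text{cell}}p_a-1\Big)^2+\sum_{\text{conflicts }\{a,a'\}}p_ap_{a'}+\epsilon\sum_{\ell,a}\pi(\ell,a)p_\ell p_a.$$
Then $\varphi(p)=\frac12p^\top Gp-\mathbf 1^\top p+\varphi(0)$, where $G$ is symmetric, has unit diagonal, and has entries in $[0,2]$.

Let $p^0$ be the indicator vector of the following labeling: the clock is $0$, copy $0$ is evaluated on input $0$, and the other copies are blank. This labeling has no conflict, so $\varphi(p^0)\le\epsilon\Theta$.

**Lemma 5.1.** *Suppose that $p\ge0$, $\varphi(p)\le2\epsilon\Theta$, and $Gp-\mathbf 1\ge-\epsilon^2\mathbf 1$. Suppose also that $(Gp-\mathbf 1)_a\le\epsilon^2$ whenever $p_a>0$. Then a sink can be computed from $p$ in polynomial time.*

*Proof.* The total mass of each cell is within $0.02/\Theta$ of one. Choose a label of largest mass in each cell and call it *heavy*. Its mass is at least $1/6$. Call a label *supported* if its mass is positive, and call a cell *pure* if only its heavy label is supported.

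The *price* of a label $a$ is $(Gp)_a$ minus the mass of its cell. It equals the total mass of the labels conflicting with $a$, plus the term coming from $\epsilon\pi$. The hypotheses have two consequences.

(A) A supported label has price below $1/6$, so it conflicts with no heavy label.

(B) The price of a supported label exceeds that of any other label in its cell by at most $2\epsilon^2$.

Call a copy *complete* if all its heavy labels are nonblank. By (A), a complete copy $\ell$ is a correct evaluation on some input $k_\ell$ satisfying $\mathsf P(k_\ell)$, and its input cells are pure. If copies $\ell$ and $\ell+1$ are both complete, then $k_{\ell+1}=\mathsf S(k_\ell)$. Every supported clock label names a complete copy.

We claim that the input of some complete copy is a sink. Suppose not. The three copies cannot all be complete, since their inputs would increase strictly around a cycle. So there is a complete copy $\ell$ such that copy $\ell+1$ is incomplete. In particular, the clock label $\ell+1$ is unsupported.

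*Copy $\ell$ is pure.* By (A), any supported non-heavy label in this copy is the blank label of a gate. If the heavy clock label is $\ell$, then (A) excludes it. Otherwise the heavy clock label is $\ell-1$. The blank label then has price at least $\epsilon/6$, while the heavy label of the gate has price zero, so (B) excludes it.

*The clock is pure, with label $\ell$.* By the previous step, the label $\ell$ conflicts with no supported label. Suppose that $\ell-1$ is supported. Then copy $\ell-1$ is complete and $k_\ell\ge k_{\ell-1}+1$. The price of $\ell-1$ therefore exceeds that of $\ell$ by at least $\epsilon(3g-2g-0.04)$. This contradicts (B).

*Copy $\ell-1$ is pure and blank.* By (B), each of its cells with a heavy blank label is pure. Suppose that some heavy label is nonblank, and take the last such cell. Its blank label conflicts with no supported label and has price zero. Its heavy label has price at least $\epsilon/2$. This contradicts (B).

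*Copy $\ell+1$ is complete.* By (A) and induction over the cells, every supported nonblank label in this copy agrees with the evaluation on $\mathsf S(k_\ell)$. By (B), each cell with a heavy nonblank label is pure. Take the first cell whose heavy label is blank. Its correct label exists, because $\mathsf P(\mathsf S(k_\ell))$ holds. That label conflicts with no supported label, so its price is zero. The blank label has price at least $\epsilon/2$, again contradicting (B).

The last step contradicts the choice of $\ell$. So the input of one of the complete copies is a sink. ∎

### 5.2. PLS-Completeness of SPCA and FPCA

**Theorem 5.1.** *The descent problem is PLS-complete for SPCA (2), and for FPCA (3) with $r=1$. Hardness holds with $\mu=1$ and with $m=(d-1)/3$, respectively, and with matrix entries bounded by a polynomial in $d$.*

*Proof.* For membership, consider the points of a fine dyadic grid whose regularized value from Lemma 2.1, with $\omega=\varepsilon/2$, is at most $\Phi(x_0)+\varepsilon/2$. Use this value as the cost and one rounded gradient step as the neighbor. At a point that is not $\varepsilon/2$-stationary, the step lowers the cost by at least $2^{-\mathrm{poly}}$ in the input length. This dominates the rounding errors when polynomially many bits are used. Every local optimum therefore solves the descent problem.

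For hardness, we work on the sphere, which changes gradient norms only by a factor $\sqrt2$. In this proof, $O(\cdot)$ hides factors polynomial in $N$. Put
$$\kappa=\frac1{4N^2},\qquad\beta=\frac{\epsilon^2}{N^C},\qquad\varepsilon=\beta^3,$$
with $C$ sufficiently large.

For $\xi\in\mathbb R^N$ with $\|\xi\|\le1$, let $t_+$ and $t_-$ be the $\ell_1$-norms of its positive and negative parts, and let $t=t_++t_-$. Since $\xi^\top G\xi\ge t^2/N-4t_+t_-$, we have
$$\frac\kappa2\xi^\top G\xi+\frac{t_-}{2N}\ge\frac{\kappa t^2}{2N}. \tag{17}$$
With $p=\kappa\xi/\beta$, we also have
$$\frac\kappa2\xi^\top G\xi-\beta\mathbf 1^\top\xi=\frac{\beta^2}\kappa\big(\varphi(p)-\varphi(0)\big). \tag{18}$$

For each application, we show that any solution of the descent problem yields $\xi$ and $w\ge0$ with
$$t=O(\beta),\qquad\varphi(p)\le\varphi(p^0)+O(\beta), \tag{19}$$
$$w=\beta(Gp-\mathbf 1)+O(\beta^2),\qquad\xi_i\ge-O(\varepsilon^2),\qquad w_i\xi_i\le\varepsilon^2\quad\text{for all }i. \tag{20}$$
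Now set the entries of $p$ below $\beta$ to zero. This changes $p$ by $O(\beta)$, and the remaining entries have $w_i=O(\beta^4)$. The resulting vector satisfies Lemma 5.1, so (19) and (20) complete the reduction.

*SPCA.* Write $x=(a,\xi)\in\mathbb R^{1+N}$, and let
$$\Phi(x)=\tfrac12\xi^\top(I_N+\kappa G)\xi-(1+\beta)a\mathbf 1^\top\xi+\|x\|_1-1.$$
On the sphere, this is (2) up to a constant, for a suitable $\Sigma\succeq0$. Let $x_0$ be the normalization of $(1,\beta p^0/\kappa)$.

By symmetry, we may assume $a\ge0$. Using $\|\xi\|^2=1-a^2$, we obtain
$$\Phi(x)=\tfrac\kappa2\xi^\top G\xi-\beta a\mathbf 1^\top\xi+2at_-+(1-a)\big(t-\tfrac{1-a}2\big).$$
Since $t\ge1-a$, the last two terms sum to at least $t_-/2$. So (17) gives $\Phi(x)\ge\kappa t^2/(2N)-\beta t$.

Up to $O(\beta^3)$, the value $\Phi(x_0)$ equals (18) at $p^0$. The descent requirement therefore forces $t=O(\beta)$ and $a=1-O(\beta^2)$. Then (18) gives (19).

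Write the dual variable as $(y_0,y)\in[-1,1]^{1+N}$. Stationarity means that, for some scalar $\nu$,
$$y_0-(1+\beta)\mathbf 1^\top\xi=\nu a+O(\varepsilon),\qquad(I_N+\kappa G)\xi-(1+\beta)a\mathbf 1+y=\nu\xi+O(\varepsilon),$$
and that $a(1-y_0)+\sum_i(|\xi_i|-y_i\xi_i)\le\varepsilon^2$.

The first equation gives $\nu=1+O(\beta)$. The second gives the formula in (20) for $w:=\mathbf 1-y\ge0$. In particular $y\ge0$, and the gap condition gives the other two relations in (20).

*FPCA.* Write $x=(a,\xi,\zeta)$ with $\zeta\in\mathbb R^{2N+6}$. Define the quadratic forms
$$h_0=\tfrac\kappa2\xi^\top G\xi-\beta a\mathbf 1^\top\xi+\|\zeta\|^2,\qquad h_i=h_0-2a\xi_i\quad(1\le i\le N),\qquad h_{N+1}=\|x\|^2-2a^2.$$
Up to a constant, $\Phi=\max_ih_i$ is an instance of (3) with $B_i\succeq0$ and $m=N+2=(d-1)/3$. Let $x_0$ be the normalization of $(1,\beta p^0/\kappa,0)$. Again, $\Phi(x_0)$ equals (18) at $p^0$ up to $O(\beta^3)$.

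The descent requirement applied to $h_{N+1}$ forces $|a|\ge1/2$, and we may assume $a\ge1/2$. By (17),
$$\Phi(x)\ge h_0(x)+t_-/N\ge\kappa t^2/(2N)-\beta t+\|\zeta\|^2.$$
Hence $t+\|\zeta\|=O(\beta)$, and (19) follows as before.

Group $N+1$ has slack at least $1/2$, so $y_{N+1}\le2\varepsilon^2$. The multiplier of the sphere constraint is $2\sum_iy_ih_i(x)=O(\beta)$. Stationarity in $\xi$ thus gives the formula in (20) for $w:=2a(y_1,\dots,y_N)$. In particular $y_0\ge1/2$, so
$$s_0(x)=2a\max\{0,-\min_i\xi_i\}\le2\varepsilon^2.$$
Finally, $s_i(x)=s_0(x)+2a\xi_i$ gives $w_i\xi_i\le y_is_i(x)\le\varepsilon^2$. This proves (20). ∎

Thus no algorithm solves the descent problem for (2) or (3) in time polynomial in the input length and $\log(1/\varepsilon)$, unless every problem in PLS is solvable in polynomial time. The same holds with "quasi-polynomial" in both places.

## 6. Concluding Remarks

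We have separated the worst-case and smoothed complexity of solving problem (1) to high accuracy. The task that RADA performs in time polynomial in $1/\varepsilon$ is PLS-complete when $\varepsilon$ is given in binary. After an inverse-polynomial perturbation of the data, the stronger task of finding a strict local minimizer takes quasi-polynomial time, plus a doubly logarithmic number of Newton steps.

The smoothed results have limitations. The bound is polynomial only for polylogarithmically many dual variables, and its exponent is too large to suggest practical parameters. It applies to Algorithm 1 and not to a single run of RADA. Regularity can also fail for structural reasons in SPCA with several components and in sparse spectral clustering, so Theorem 4.1 does not cover those problems.

It remains open whether the $K$ levels in Lemma 3.3 can be reduced to a constant number, which would give a polynomial bound. It is also open whether perturbing $\mathcal A$ can replace the regularity condition when $m$ exceeds the dimension of $\mathcal M$.
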